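# The Sample Complexity of Fair Portfolio Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many consumers a firm must survey in order to design $p$ portfolios whose minmax regret across $g$ groups is within $\varepsilon$ of optimal, with probability $1-\delta$. Diana et al. showed that $O(\log(g/\delta)/\varepsilon^2)$ samples per group suffice for every $p$. We prove lower bounds showing how far this guarantee can be improved, and give algorithms that meet them.

For randomized (*ex ante*) solutions, the optimal number of samples per group is of order $(p+\log(g/\delta))/(p\varepsilon)^2$. For deterministic (*ex post*) solutions it is the same when $\varepsilon$ is above a threshold of order $g/p^2$. Below that threshold, with two or more groups, the sum becomes a product and the answer is $p\log(g/\delta)/(p\varepsilon)^2$. Larger menus therefore need less data, and deterministic fairness can need much more data than randomized fairness. We also show that plain empirical minimization does not attain the *ex ante* rate.

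## 1 Introduction

In the fair portfolio design model of Diana et al. [1], a firm offers a menu of $p$ investment products. Each consumer receives the best product that respects her risk tolerance. Her *regret* is the return she loses relative to a portfolio built for her alone. Consumers fall into $g$ groups, and the firm minimizes the average regret of the worst-off group. It may do so *ex post*, with one menu, or *ex ante*, with a lottery over menus.

Suppose the firm sees only a sample of consumers. Scale returns to $[0,1]$, let $\pi$ be the smallest population share of a group, and write $L=\ln(16g/\delta)$. It is shown in [1] that $O(L/(\pi\varepsilon^2))$ samples suffice to estimate the regret of every menu on every group within $\varepsilon$. This bound does not grow with $p$, although the pseudo-dimension of the class does.

No such estimation bound can *improve* with $p$, because the regret of the empty menu is an arbitrary mean. But the firm only has to choose a good menu. We determine the number of samples needed for that task.

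**Related Work.** To our knowledge, the bound of [1] is the best known for this model. Ahmadi et al. [2] study a related problem of setting fair targets on a line, with sample bounds that grow with the number of targets. The closest statistical precedent is the work of Bartlett, Linder and Lugosi [3] on learning $k$-point quantizers in $\mathbb R^d$ for one population. Their lower bound, of order $\sqrt{k^{1-4/d}/n}$, decreases with $k$ in low dimension. Our first construction follows their pattern of many independently perturbed pairs.

Minmax learning over several distributions has been studied for general classes [4], where derandomization can be computationally hard [5]. The separation we prove is statistical.

Several of our techniques have earlier sources. The lower bounds use Assouad's method and the $\chi^2$ mixture method [6]. The upper bounds use offset Rademacher processes [7, 8] and a penalty in the spirit of Maurer and Pontil [9]. An auxiliary rounding lemma combines the bit-by-bit rounding of Lovász, Spencer and Vesztergombi [10] with a halving step close to the fair splitting results of Suksompong [11] and of Alishahi and Meunier [12].

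**Our Results and Techniques.** The table gives the sample size multiplied by $\pi$.

| Task | Bound from [1] | Optimal order |
|---|---|---|
| *ex ante* | $L/\varepsilon^2$ | $(p+L)/(p\varepsilon)^2$ |
| *ex post*, $g=1$ or $\varepsilon\ge 250g/p^2$ | $L/\varepsilon^2$ | $(p+L)/(p\varepsilon)^2$ |
| *ex post*, $g\ge2$ and $\varepsilon\le g/(108p^2)$ | $L/\varepsilon^2$ | $pL/(p\varepsilon)^2$ |

The *ex post* sample complexity thus jumps by a factor of order $\min\{p,L\}$ as $\varepsilon$ shrinks by a constant factor. The cause is a group whose regret comes from rare large losses and is therefore hard to estimate. A lottery can insure that group using a small fraction of a product. A fixed menu must spend a whole product, which can cost another group regret of order $\min\{g,p\}/p^2$.

In Section 3 we prove the lower bounds. In Section 4 we prove a generalization bound that adapts to the regret of a menu, and use it to analyze empirical minimization. In Section 5 we reach the rate $(p+L)/(p\varepsilon)^2$ by penalizing squared regret. The penalty is cheap because an optimal menu for any mixture of the groups has mean squared regret $O(1/p^2)$.

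## 2 Model and Preliminaries

### 2.1 Menus and Regret

Let $r(\tau)$ be the best return available at risk $\tau$. We assume that $r$ is continuous and non-decreasing with range $[0,B]$, as is the Markowitz frontier with a cash option and bounded tolerances. We describe a consumer by her value $v=r(\tau)/B$. A product $c\in[0,1]$ is the least risky portfolio with return $cB$. Our results hold for every such $r$; to restore units, replace $\varepsilon$ by $\varepsilon/B$.

A *menu* is a finite set $\mathbf c\subset(0,1]$, and a *$p$-menu* has at most $p$ elements. Cash, at $0$, is always available. For a value $v$ and a distribution $\mu$ on $[0,1]$, define
$$R_v(\mathbf c)=v-\max\{c\in\mathbf c\cup\{0\}:c\le v\},\qquad R_\mu(\mathbf c)=\mathbb E_{v\sim\mu}R_v(\mathbf c),\qquad Q_\mu(\mathbf c)=\mathbb E_{v\sim\mu}R_v(\mathbf c)^2 .$$

Let $t^+$ be the smallest product strictly above $t$, or $\infty$ if there is none. For continuously differentiable $\phi$ with $\phi(0)=0$,
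$$\phi(R_v(\mathbf c))=\int_0^1\phi'(R_t(\mathbf c))\,\mathbb I\{t\le v<t^+\}\,dt. \tag{1}$$
Indeed, if $v$ receives product $c$, the indicator equals one exactly for $t\in[c,v]$, and there $R_t(\mathbf c)=t-c$.

### 2.2 Learning: *ex post* and *ex ante*

An instance consists of distributions $\mathcal D_1,\dots,\mathcal D_g$ and population shares, each at least $\pi$. Here $0<\pi\le1/g$, and $\pi=1$ if $g=1$. As in [1], the learner sees $n$ independent consumers from the mixture, with their group labels. We write $G_k$ for the sample from group $k$ and for its empirical distribution.

The two benchmarks are
$$\mathcal R_{\rm fair}=\inf_{\mathbf c}\max_kR_{\mathcal D_k}(\mathbf c),\qquad \widehat{\mathcal R}_{\rm fair}=\inf_{\mathcal C}\max_k\mathbb E_{\mathbf c\sim\mathcal C}R_{\mathcal D_k}(\mathbf c),$$
where $\mathbf c$ ranges over $p$-menus and $\mathcal C$ over finitely supported lotteries on them. We call the maximum over $k$ the *group regret*.

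Let $n_{\rm post}$ be the least $n$ for which some learner, on every instance, returns with probability at least $1-\delta$ a $p$-menu of group regret at most $\mathcal R_{\rm fair}+\varepsilon$. Define $n_{\rm ante}$ in the same way, using lotteries and $\widehat{\mathcal R}_{\rm fair}$. Learners may use internal randomness.

Equally spaced products give $\widehat{\mathcal R}_{\rm fair}\le\mathcal R_{\rm fair}\le1/(p+1)$, so no data are needed when $\varepsilon\ge1/(p+1)$. Throughout, we assume
$$0<\varepsilon\le\frac1{108p},\qquad 0<\delta\le\frac18,\qquad L=\ln\frac{16g}{\delta}.$$
The letter $C$ denotes a sufficiently large absolute constant. We have not optimized constants.

**Theorem 1.** *For all $p,g\ge1$, with absolute implied constants,*
$$n_{\rm ante}=\Theta\!\left(\frac{p+L}{\pi p^2\varepsilon^2}\right),\qquad 
n_{\rm post}=\begin{cases}\Theta\!\left(\dfrac{p+L}{\pi p^2\varepsilon^2}\right)&\text{if } g=1\text{ or }\varepsilon\ge \dfrac{250g}{p^2},\\[3mm] \Theta\!\left(\dfrac{pL}{\pi p^2\varepsilon^2}\right)&\text{if } g\ge2\text{ and }\varepsilon\le \dfrac{g}{108p^2}.\end{cases}$$

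The lower bounds are Theorems 2 and 3, and the upper bounds are Theorems 4 and 5. In the constant-factor window of $\varepsilon$ between the two cases, they place $n_{\rm post}$ between the two rates.

## 3 Lower Bounds

### 3.1 Hiding a Perturbed Group

Let $T$ be the first $\lceil g/2\rceil$ groups. In all our constructions these have share $\pi$, and the other groups split the remainder equally.

Let $\mu$ be finitely supported, and let $H\subset(0,1]$ have mass $0<W\le\mu(\{0\})/2$. To *boost $H$ by $\gamma\in(0,1]$* is to multiply all masses in $H$ by $1+\gamma$, taking the added mass from $0$. The atom at $0$ retains mass at least $W$. Hence the $\chi^2$ divergence between $\mu$ and its boost, in either direction, is at most $\gamma^2W+(\gamma W)^2/W=2\gamma^2W$.

**Lemma 1.** *Fix a base instance in which every group in $T$ has distribution $\mu$, and two sets $H_+,H_-$ of mass $W$ as above. For $k\in T$, let instance $(k,\pm)$ boost $H_\pm$ by $\gamma$ in group $k$ only. If a test recovers the sign with probability at least $1-\delta$ on all these instances, then $n\pi\gamma^2W\ge L/20$.*

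*Proof.* Let $P_0$ be the joint law of the sample and the test's randomness on the base instance. Choose a sign such that the event $E$ that the test does not output it has $P_0(E)\ge1/2$. Let $P_k$ be the law when group $k$ is boosted with that sign. Then $P_k(E)\le\delta$.

Put $X=\exp(2n\pi\gamma^2W)$. By independence, $1+\chi^2(P_0\|P_k)$ and $1+\chi^2(P_k\|P_0)$ are at most $X$. Cauchy–Schwarz gives, for any event $E$,
$$P_0(E)^2\le X\,P_k(E). \tag{2}$$
Thus $X\ge1/(4\delta)\ge2$.

Let $\bar P$ be the average of the $P_k$. Boosts in different groups change disjoint parts of the space of labeled consumers, so the ratios $dP_k/dP_0$ are uncorrelated under $P_0$. Hence $\chi^2(\bar P\|P_0)\le X/|T|$, and
$$\tfrac38\le P_0(E)-\bar P(E)\le\tfrac12\sqrt{X/|T|}.$$
This gives $X\ge g/4$. Altogether $e^L=16g/\delta\le256X^2\le X^{10}$. ∎

In the next two proofs, all positive values lie in a fixed finite set $V$. Moving each product up to the nearest point of $V$ raises nobody's regret. We may therefore assume that learners return subsets of $V$.

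### 3.2 A Lower Bound for Both Fairness Notions

**Theorem 2.** *Both $n_{\rm ante}$ and $n_{\rm post}$ are $\Omega\big((p+L)/(\pi p^2\varepsilon^2)\big)$.*

*Proof.* A successful learner of either kind returns a lottery of group regret at most $\mathcal R_{\rm fair}+\varepsilon$. We prove the bound for this easier goal.

Let $J=\lceil p/2\rceil$, $N=p+J$ and $V=\{1/N,2/N,\dots,1\}$. Then $3J-1\le N\le3J$ and $N\le2p$. For $j\le J$, *pair $j$* consists of $(3j-2)/N$ and $(3j-1)/N$.

Let $\mu$ put mass $w=1/(4N)$ on each paired point and $2w$ on each other point of $V$. The remaining mass, at least $1/2$, is at $0$. Set
$$\gamma=16N^2\varepsilon/J\le96p\varepsilon\le1 .$$
For $z\in\{\pm1\}^J$, let $\mu_z$ boost one point of each pair by $\gamma$: the upper point if $z_j=1$, and the lower point otherwise. The boosted set has $\mu$-mass $Jw\le1/8$. Call the other point of each pair *light*.

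Consider an instance in which one group of $T$ has distribution $\mu_z$ and all other groups have $\mu$. No two light points are adjacent in $V$. Omitting exactly these points therefore gives a $p$-menu of group regret $Jw/N$.

By adding products, we may assume that each menu in the learner's lottery omits exactly $J$ points of $V$. Each omitted point suffers regret at least $1/N$, and each point that is not light has $\mu_z$-mass at least $(1+\gamma)w$. Define
$$y_j=\Pr[\text{lower point of pair $j$ omitted}]-\Pr[\text{upper point of pair $j$ omitted}],$$
with probabilities taken over the lottery. If $\ell$ is the expected number of omitted light points, then $\langle z,y\rangle\ge2\ell-J$. Hence
$$\mathbb E_{\mathbf c}R_{\mu_z}(\mathbf c)-\mathcal R_{\rm fair}\ \ge\ \frac{\gamma w}{N}(J-\ell)\ \ge\ \frac{\gamma}{8N^2}\big(J-\langle z,y\rangle\big).$$
By the choice of $\gamma$, success implies $\langle z,y\rangle\ge J/2$.

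First take $z=\pm(1,\dots,1)$. The sign of $\sum_jy_j$ is a test as in Lemma 1, so $n\pi=\Omega(L/\gamma^2)$.

Next give group 1 the distribution $\mu_z$, with $z$ uniformly random. Since $\delta\le1/8$ and $|y_j|\le1$,
$$\mathbb E\langle z,y\rangle\ge\tfrac78\cdot\tfrac J2-\tfrac18J=\tfrac5{16}J.$$
If $z'$ differs from $z$ in one coordinate, then $\mathrm{KL}(\mu_z\|\mu_{z'})=\gamma w\ln(1+\gamma)\le\gamma^2w$. Conditioning on the other coordinates and applying Pinsker's inequality gives $\mathbb E[z_jy_j]\le\sqrt{n\pi\gamma^2w/2}$. Therefore $n\pi=\Omega(1/(\gamma^2w))=\Omega(p/\gamma^2)$. Both bounds together with $\gamma\le96p\varepsilon$ prove the theorem. ∎

### 3.3 A Stronger Lower Bound for *ex post* Fairness

We now use some groups to tie up $p-1$ products. The placement of the last product then depends on consumers who appear with probability about $1/p$.

**Theorem 3.** *If $g\ge2$ and $\varepsilon\le g/(108p^2)$, then $n_{\rm post}=\Omega\big(L/(\pi p\varepsilon^2)\big)$.*

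*Proof.* For $p=1$ this follows from Theorem 2. For $p\ge2$, set
$$h=\min\{\lfloor g/2\rfloor,p-1\},\qquad u=\Big\lfloor\frac{p-1}{h}\Big\rfloor,\qquad N=p-1+hu,\qquad d=\frac1{3N}.$$
Let $V$ consist of $1/3$, $2/3$ and the $N$ *upper points* $2/3+id$, for $1\le i\le N$. Since $2hu\le N<2hu+h$, the upper points split into $h$ consecutive runs, each of length $2u$ or $2u+1$.

Assign each run its own group outside $T$. That group has mass $1/(2u+1)$ on each point of the run, and any remaining mass at $0$. Put
$$\Delta=\frac d{2u+1},\qquad \rho=u\Delta .$$
We have $N\le2p$, $2u+1\le3p/h$ and $h\ge\min\{g,p\}/3$. With our two assumptions on $\varepsilon$, these give
$$\rho\ge\Delta\ge\frac{\min\{g,p\}}{54p^2}\ge2\varepsilon,\qquad \frac1{18p}\le\frac d3\le\rho\le\frac d2\le\frac1{12}.$$

Every other group has mass $W=3\rho\le1/4$ on each of $1/3$ and $2/3$, and the rest at $0$. In one group of $T$, boost one of these two points by $\gamma=2\varepsilon/\rho\le1$.

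Consider the menu containing the boosted point and all upper points except those in positions $2,4,\dots,2u$ of each run. It has $1+N-hu=p$ products. A group assigned to a run has regret $u\Delta=\rho$, and every other group has regret $W/3=\rho$. Thus $\mathcal R_{\rm fair}\le\rho$.

Two kinds of $p$-menu fail:

- If a menu omits the boosted point, the boosted group has regret at least $(1+\gamma)W/3=\rho+2\varepsilon$.
- If a menu contains both $1/3$ and $2/3$, it omits at least $hu+1$ upper points. Some run loses at least $u+1$ points, and its group has regret at least $\rho+\Delta\ge\rho+2\varepsilon$.

A successful menu therefore reveals which point was boosted. Since $\gamma^2W=12\varepsilon^2/\rho\le216p\varepsilon^2$, Lemma 1 completes the proof. ∎

## 4 Generalization Guarantees That Adapt to Regret

### 4.1 A Relative Bound for All Menus

**Lemma 2.** *Let $\phi$ be continuously differentiable on $[0,1]$, with $\phi(0)=0$ and $0\le\phi'\le K$. Write $f_{\mathbf c}(v)=\phi(R_v(\mathbf c))$. Let $G$ consist of $m$ independent draws from $\mathcal D$, and fix $\alpha,\beta>0$. With probability at least $1-4e^{-L}$, every menu $\mathbf c$, of any size, satisfies*
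$$|\mathbb E_{\mathcal D}f_{\mathbf c}-\mathbb E_Gf_{\mathbf c}|\le(\mathbb E_{\mathcal D}+\mathbb E_G)\big[\alpha f_{\mathbf c}+\beta f_{\mathbf c}^2\big]+\frac{2K}{\alpha m}+\frac{8L}{\beta m}.$$

*Proof.* All suprema below are measurable, since products can be approximated from below by rationals.

Fix values $v_1\le\dots\le v_m$, and let $\sigma_1,\dots,\sigma_m$ be independent uniform signs. For $t\in[0,1]$, let $M_t\ge0$ be the largest initial sum, possibly empty, of the sequence $(\sigma_i-\alpha)_{i:v_i\ge t}$. Since $\mathbb Ee^{2\alpha(\sigma_i-\alpha)}\le1$, the maximal inequality for nonnegative supermartingales gives $\Pr[M_t\ge x]\le e^{-2\alpha x}$. Hence $\mathbb EM_t\le1/(2\alpha)$.

By (1), every menu satisfies
$$\sum_i(\sigma_i-\alpha)f_{\mathbf c}(v_i)=\int_0^1\phi'(R_t(\mathbf c))\sum_{i:\,t\le v_i<t^+}(\sigma_i-\alpha)\,dt\le K\int_0^1M_t\,dt .$$
By Markov's inequality, $\sigma$ lies with probability at least $1/2$ in the closed convex set
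$$A=\Big\{y\in\mathbb R^m:\ \sum_i(y_i-\alpha)f_{\mathbf c}(v_i)\le K/\alpha\ \text{ for all }\mathbf c\Big\}.$$

Write $\psi_{\mathbf c}=\alpha f_{\mathbf c}+\beta f_{\mathbf c}^2$ and $U(\sigma,v)=\sup_{\mathbf c}\sum_i[\sigma_if_{\mathbf c}(v_i)-\psi_{\mathbf c}(v_i)]$. Comparing $\sigma$ with its nearest point in $A$ gives
$$U(\sigma,v)\le\frac K\alpha+\sup_{x\ge0}\big[x\operatorname{dist}(\sigma,A)-\beta x^2\big]=\frac K\alpha+\frac{\operatorname{dist}(\sigma,A)^2}{4\beta}.$$
Talagrand's inequality (Appendix A) now yields $\mathbb E_\sigma e^{\beta U/4}\le2e^{\beta K/(4\alpha)}$. By relabeling, this holds for values in any order.

Now let $v$ be the random sample and $v'$ an independent copy. Define
$$Z=m\sup_{\mathbf c}\big[\mathbb E_{\mathcal D}(f_{\mathbf c}-\psi_{\mathbf c})-\mathbb E_G(f_{\mathbf c}+\psi_{\mathbf c})\big].$$
Replace $\mathbb E_{\mathcal D}$ by the average over $v'$ using Jensen's inequality, and exchange $v_i$ with $v_i'$ whenever $\sigma_i=-1$. Cauchy–Schwarz then gives
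$$\mathbb Ee^{\beta Z/8}\le\mathbb Ee^{\beta[U(\sigma,v')+U(-\sigma,v)]/8}\le2e^{\beta K/(4\alpha)}.$$
Thus $Z\le2K/\alpha+8L/\beta$ except with probability $2e^{-L}$. The same argument bounds the deviation in the other direction. ∎

From now on, put $m=n\pi/2$. In each application we will have $n\pi\ge8L$, so the Chernoff bound gives $|G_k|\ge m$ for all $k$ except with probability $\delta/16$. We condition on the group labels and apply Lemma 2 at most twice per group. The total failure probability is at most $\delta/16+8ge^{-L}<\delta$.

### 4.2 Empirical Minimization

The case $s=0$ of the next theorem matches Theorem 3. We also allow $s$ additional "slack" products, as in the experiments of [1].

**Theorem 4.** *Let $0\le s\le p$. Offer the products $j/(s+1)$ for $1\le j\le s$, and choose up to $p$ more to minimize the empirical group regret. If*
$$n\ge\frac{C}{\pi p\varepsilon^2}\Big(1+\frac L{s+1}\Big),$$
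*the resulting menu has group regret at most $\mathcal R_{\rm fair}+\varepsilon$ with probability at least $1-\delta$.*

*Proof.* Apply Lemma 2 with $\phi(x)=x$, $\alpha=p\varepsilon/34$ and $\beta=(s+1)\alpha$. All menus under consideration have $R_v\le1/(s+1)$, so $\beta R_v^2\le\alpha R_v$. Let $b=(2+8L/(s+1))/(\alpha m)$, which is at most $\varepsilon/12$ for large $C$. Rearranging, with $\alpha\le1/8$, gives
$$R_{\mathcal D_k}\le(1+6\alpha)R_{G_k}+2b,\qquad R_{G_k}\le(1+6\alpha)R_{\mathcal D_k}+2b \tag{3}$$
for all these menus and all $k$. Adding the fixed products to a $p$-menu cannot raise its regret. The output therefore has group regret at most
$$(1+6\alpha)^2\mathcal R_{\rm fair}+6b\le\mathcal R_{\rm fair}+17\alpha/p+6b\le\mathcal R_{\rm fair}+\varepsilon.\qquad∎$$

In particular, $\min\{p,\lceil L\rceil\}$ slack products suffice to meet the *ex post* benchmark at the *ex ante* sample size.

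## 5 Learning with a Penalty on Squared Regret

Set $a=\varepsilon p^2/50$ and $\Gamma=\{j/a:1\le j\le\lfloor a\rfloor\}$, which is empty if $a<1$. Every menu containing $\Gamma$ has $R_v\le1/a$ for all $v$.

> **Algorithm 1 (Penalized Minmax).** Among lotteries $\mathcal C$ over $p$-menus containing $\Gamma$, return one that minimizes
> $$\max_k\ \mathbb E_{\mathbf c\sim\mathcal C}\big[R_{G_k}(\mathbf c)+2aQ_{G_k}(\mathbf c)\big].$$
> The *ex post* version minimizes the same objective over single menus.

Products outside $\Gamma$ can be restricted to sampled values, so the minimum exists.

**Theorem 5.** *Let $n\ge C(p+L)/(\pi p^2\varepsilon^2)$. With probability at least $1-\delta$, Algorithm 1 has group regret at most $\widehat{\mathcal R}_{\rm fair}+\varepsilon$. If $g=1$ or $\varepsilon\ge250g/p^2$, so does its ex post version.*

### 5.1 The Cost of the Penalty

**Lemma 3.** *Let $1\le q\le p$, and let $\mathrm{OPT}(\mu)$ be the least regret of a $p$-menu on a distribution $\mu$. There is a menu $\mathbf c=\Gamma\cup\mathbf d$ with $|\mathbf d|\le q$ such that*
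$$R_\mu(\mathbf c)\le\mathrm{OPT}(\mu)+\frac{p-q}{q^2},\qquad Q_\mu(\mathbf c)\le\frac2{q^2}.$$

*Proof.* List the products of any menu as $c_1<c_2<\cdots$, with $c_0=0$. Deleting $c_j$ raises its regret by $(c_j-c_{j-1})\,\mu([c_j,c_j^+))$. By Cauchy–Schwarz, the square roots of these costs sum to at most $1$. So among any $q$ products, one can be deleted at cost at most $1/q^2$.

Choose $\mathbf d$ to minimize $R_\mu(\Gamma\cup\mathbf d)$. A minimizer exists because regret is lower semicontinuous on $[0,1]^q$. Deleting at most $p-q$ products from an optimal $p$-menu proves the first inequality.

Inserting a product at $t$ lowers the regret of $\mathbf c$ by $R_t(\mathbf c)\,\mu([t,t^+))$. This gain is at most $1/q^2$. Otherwise we could improve $\mathbf d$ by inserting $t$ and then, if necessary, deleting the cheapest product outside $\Gamma$. Identity (1) with $\phi(x)=x^2$ now gives
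$$Q_\mu(\mathbf c)=2\int_0^1R_t(\mathbf c)\,\mu([t,t^+))\,dt\le2/q^2.\qquad∎$$

For the *ex post* version we also need a rounding tool, which we prove in Appendix B.

**Lemma 4.** *Let $F_k(\mathbf d)=(R_{\mathcal D_k}+4aQ_{\mathcal D_k})(\Gamma\cup\mathbf d)$. For any lottery over $q$-menus $\mathbf d$, there is a $(q+5g)$-menu $\mathbf d^*$ with $F_k(\mathbf d^*)\le\mathbb EF_k(\mathbf d)$ for all $k$.*

### 5.2 Analysis of the Algorithm

*Proof of Theorem 5.* For $j\in\{1,3\}$, let $\phi_j(x)=x+jax^2$ for $x\le1/a$, continued along its tangent line. Apply Lemma 2 to each $\phi_j$ with $K=7$, $\alpha=a/(7p)$ and $\beta=a/98$. Since $\phi_j(x)\le7x$,
$$\alpha\phi_j(x)+\beta\phi_j(x)^2\le\frac{ax}p+\frac{ax^2}2\le ax^2+\frac a{2p^2}.$$
The last two terms in Lemma 2 sum to at most $784(p+L)/(am)$, which is at most $a/p^2$ for large $C$. Each deviation is therefore at most $a(Q_{\mathcal D_k}+Q_{G_k})+2a/p^2$.

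Using $j=1$ in one direction and $j=3$ in the other, we obtain
$$R_{\mathcal D_k}-\frac{2a}{p^2}\ \le\ R_{G_k}+2aQ_{G_k}\ \le\ R_{\mathcal D_k}+4aQ_{\mathcal D_k}+\frac{2a}{p^2} \tag{4}$$
for all $k$ and all menus containing $\Gamma$. By linearity, (4) extends to lotteries.

We next find a good feasible solution. In the *ex ante* case, let $q=p-\lfloor a\rfloor$. In the *ex post* case with $\varepsilon\ge250g/p^2$, we have $5g\le a$, and we let $q=p-\lfloor a\rfloor-5g$. In both cases $p-q\le2a$ and $q\ge p/2$.

For any probability vector $\lambda$ on the groups, $\mathrm{OPT}(\sum_k\lambda_k\mathcal D_k)\le\widehat{\mathcal R}_{\rm fair}$. Lemma 3 therefore gives a $q$-menu $\mathbf d$ with
$$\sum_k\lambda_kF_k(\mathbf d)\le\widehat{\mathcal R}_{\rm fair}+\frac{p-q+8a}{q^2}\le\widehat{\mathcal R}_{\rm fair}+\frac{40a}{p^2}.$$
Apply the minimax theorem to the closed convex hull of the vectors $(F_k(\mathbf d))_k\in\mathbb R^g$. Allowing a little room to pass from the closure to the hull, we get a finitely supported lottery with
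$$\max_k\mathbb EF_k(\mathbf d)\le\widehat{\mathcal R}_{\rm fair}+41a/p^2 .$$
In the *ex post* case, replace it by a single menu using Lemma 4. After adding $\Gamma$, the solution is feasible for the algorithm. By (4), the algorithm's output has group regret at most $\widehat{\mathcal R}_{\rm fair}+45a/p^2=\widehat{\mathcal R}_{\rm fair}+0.9\varepsilon$.

Finally, if $g=1$ the objective is linear in the lottery. Every minimizing menu is then a minimizing lottery, so the *ex ante* analysis applies. ∎

The *ex ante* version can be solved to within the spare $0.1\varepsilon$ in time polynomial in $n$, $p$, $g$ and $1/\varepsilon$. Its objective is a sum over gaps between consecutive products, so best responses can be found by dynamic programming and used in the no-regret dynamics of [1]. We make no efficiency claim for the *ex post* version.

### 5.3 Empirical Minimization Is Suboptimal *ex ante*

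Without the penalty, the confidence term costs an extra factor of $p$.

**Theorem 6.** *Let $g=2$, $\pi=1/2$, $\varepsilon\ge1/p^2$ and $n\ge C/(p\varepsilon^2)$. On some instance, any learner that returns a lottery minimizing the empirical group regret has true group regret above $\widehat{\mathcal R}_{\rm fair}+\varepsilon$ with probability at least $\frac14e^{-6400np\varepsilon^2}$.*

*Proof.* Our assumptions imply $p\ge108$. In the base instance, group 1 has mass $W=4/p$ at $1$ and the rest at $0$. Group 2 is uniform on $[0,1/2]$, so its optimal regret is $\rho=1/(4(p+1))$. Offering one product at $1$ and $p-1$ products to group 2 gives $\widehat{\mathcal R}_{\rm fair}\le1/(4p)\le\rho+\varepsilon$, whatever the mass at $1$.

Let $E$ be the event that:

- group 2 has more than $p$ distinct positive samples;
- every $p$-menu has empirical regret at least $\rho-\varepsilon$ on group 2;
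- the empirical mass $\widehat W$ of group 1 at $1$ satisfies $|\widehat W/W-1|\le p\varepsilon$.

For large $C$, inequality (3) with $s=0$ and $\delta=1/8$, together with Chebyshev's inequality, gives $P_0(E)\ge1/2$.

On $E$, group 1 attains the empirical maximum under any minimizing lottery. Otherwise that lottery would be optimal for $G_2$ alone, since we could mix in a little of a better menu. All its products would then lie in $[0,1/2]$. Group 1 would have empirical regret at least $\widehat W/2>1/(p+1)$, contradicting optimality.

Thus on $E$ the output satisfies
$$W\,\mathbb E_{\mathbf c}R_1(\mathbf c)\ge\frac{\rho-\varepsilon}{1+p\varepsilon}\ge\rho-2\varepsilon\ge\frac1{8p},$$
where $R_1$ is the regret at value $1$. Now boost the point $1$ by $\gamma=40p\varepsilon$. On the boosted instance, any such output has regret at least $(1+\gamma)(\rho-2\varepsilon)\ge\rho+3\varepsilon$, so it fails. By (2), $E$ has probability at least $\frac14e^{-n\gamma^2W}=\frac14e^{-6400np\varepsilon^2}$ on that instance. ∎

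# Appendix

## A Probabilistic and Topological Tools

**Talagrand's inequality [13].** If $\sigma$ is uniform on $\{\pm1\}^m$ and $A\subseteq\mathbb R^m$ is nonempty and convex, then, with Euclidean distance,
$$\Pr[\sigma\in A]\cdot\mathbb E\,e^{\operatorname{dist}(\sigma,A)^2/16}\le1.$$

**Hobby–Rice theorem [14].** For integrable functions $f_1,\dots,f_g$ on an interval, there is a $\pm1$-valued step function $\sigma$ with at most $g$ sign changes such that $\int\sigma f_k=0$ for every $k$.

## B Omitted Proof

*Proof of Lemma 4.* With $\phi(x)=x+4ax^2$,
$$\phi(R_v(\Gamma\cup\mathbf d))=\int_0^{R_v(\Gamma)}\phi'(x)\,\mathbb I\{\mathbf d\cap[v-x,v]=\emptyset\}\,dx .$$
Hence there are finite measures $\nu_k$ on closed intervals with $F_k(\mathbf d)=\nu_k\{I:\mathbf d\cap I=\emptyset\}$. For a multiset $Z$ and an integer $M\ge1$, define
$$\Phi_k(Z,M)=\int\big(1-|Z\cap I|/M\big)_+\,d\nu_k(I).$$

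Let $M_0$ be a power of two at least as large as the number of distinct products used by the lottery. Let $Z_0$ contain $\lceil M_0\Pr[x\in\mathbf d]\rceil$ copies of each such product $x$. Then $|Z_0|\le M_0(q+1)$, and a union bound gives $\Phi_k(Z_0,M_0)\le\mathbb EF_k(\mathbf d)$.

We claim that every multiset $Z=\{z_1\le\dots\le z_N\}$ has a submultiset $Z'$ with
$$|Z'|\le\lceil N/2\rceil+2g,\qquad \Phi_k(Z',M)\le\Phi_k(Z,2M)\quad\text{for all }k.$$

The points of $Z$ in an interval form a run of consecutive indices. Let $w_k(i)$ be the $\nu_k$-measure of the intervals whose run ends at $i$ and has odd length less than $2M$. On $[0,N)$, let $f_k$ equal $(-1)^iw_k(i)$ on $[i-1,i)$, and take a right-continuous $\sigma$ from the Hobby–Rice theorem. Keep $z_i$ if $\sigma$ takes the value $(-1)^i$ somewhere in $[i-1,i+1)\cap[0,N)$. This choice has three properties.

1. At least one of $z_i,z_{i+1}$ is kept, as is seen from the value $\sigma(i)$.
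2. Both $z_{2j-1}$ and $z_{2j}$ are kept only if $\sigma$ changes sign in $(2j-2,2j+1)$. Each sign change affects at most two such pairs, so $|Z'|\le\lceil N/2\rceil+2g$.
3. A dropped index contributes $-w_k(i)$ to $\int\sigma f_k=0$, and a kept index contributes at most $w_k(i)$. So the kept indices have at least as much $w_k$-weight as the dropped ones.

Consider an interval whose run has length $\ell$. By property 1, it keeps at least $\lfloor\ell/2\rfloor$ points. Its integrand therefore does not increase if $\ell$ is even or $\ell\ge2M$.

If $\ell<2M$ is odd, the integrand increases by at most $1/(2M)$ when the last point of the run is dropped. When that point is kept, at least $(\ell+1)/2$ points remain, and the integrand decreases by at least $1/(2M)$. Property 3 now proves the claim.

Apply the claim $\log_2M_0$ times, starting from $Z_0$. The final multiset has fewer than $(q+1)+(4g+1)$ elements, and hence at most $q+5g$. Its underlying set is the required $\mathbf d^*$, because $\Phi_k(\cdot,1)=F_k(\cdot)$. ∎
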